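# A Square-Root Law for Maximizing Influence in an Unknown Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In exploratory influence maximization, an algorithm must choose influential seeds in a network that it can see only by asking individual nodes for their links. The problem is intractable in the worst case, and its known guarantees with few node queries rely on a random graph model. We show that its difficulty on general graphs is governed by the propagation probability $q$. On every undirected $n$-node graph and for every seed budget, $\tilde O_\epsilon(n\sqrt q)$ uniformly random node queries suffice to find, in polynomial time, seeds whose influence is at least $1-1/e-\epsilon$ times the full-information optimum for probability $(1-\epsilon)q$. There is no additive loss. The guarantee holds against the optimum for $q$ itself when cascades have polylogarithmic depth, and on every graph for all $q$ outside a set of small logarithmic measure. Conversely, for budgets up to order $qn$, any constant approximation requires $\Omega(n\sqrt q)$ queries, even with adaptivity and unlimited computation. The main tool is a way to simulate an entire cascade while querying almost none of the nodes that it activates.

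## 1 Introduction

Network interventions in public health and development usually begin with a survey. Each interview is expensive, so a planner can learn the contacts of only some members of the population before choosing whom to recruit. Wilder, Immorlica, Rice and Tambe (2018) formalized this as *exploratory influence maximization*. They proved that $O(n^{1-\epsilon})$ queries cannot give a constant approximation on general graphs. They then designed an algorithm for the stochastic block model with known parameters.

A planner who has not seen the network cannot know whether it follows such a model. This leaves a basic question: *what fraction of an arbitrary network must be surveyed to seed it well?*

The hard instance of Wilder et al. has propagation probability $q=1$, whereas a single contact often transmits only rarely. It is not clear that small $q$ helps. A cascade can still reach most of the network, travel for many steps, and pass through narrow bottlenecks. Following it in the usual way costs one query for every node reached.

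We show that the required fraction is $\sqrt q$, up to logarithmic factors. Writing $f_p$ and $OPT_p$ for influence and optimal influence at probability $p$, we make four contributions. *First*, we prove that any constant approximation needs $\Omega(n\sqrt q)$ queries, even when the optimum is linear in $n$. *Second*, we show that $O(\epsilon^{-1}n\sqrt{q\log n})$ random queries suffice to simulate a cascade on any graph, up to a relative change of $\epsilon$ in $q$. For fixed $\epsilon$, this is tight up to a constant factor. *Third*, we present the THRIFT algorithm, which uses $\tilde O_\epsilon(n\sqrt q)$ random queries and returns seeds $S$ with

$$\mathbb E[f_q(S)]\ge(1-1/e-\epsilon)\,OPT_{(1-\epsilon)q}$$

for every graph and budget. *Fourth*, we give two conditions under which $OPT_{(1-\epsilon)q}$ can be replaced by $OPT_q$.

## 2 Exploratory influence maximization

**Influence maximization:** Let $G=(V,E)$ be an undirected graph on $n\ge2$ nodes, and let $\Gamma(v)$ be the set of neighbors of $v$. In the independent cascade model with probability $p$ (Kempe, Kleinberg, and Tardos 2003), each edge is *open* independently with probability $p$. A seed set $S$ activates every node joined to it by an open path. Let $f_p(S)$ be the expected number of active nodes. For a budget $1\le K\le n$, let $OPT_p=\max_{|S|\le K}f_p(S)$, so that $K\le OPT_p\le n$. The true probability is $q$.

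**Local information:** The algorithm knows $V$, $K$ and $q$, but nothing about $E$. Querying $v$ reveals $\Gamma(v)$. The *query cost* is the expected number of nodes queried. Seeds need not have been queried. Our algorithm queries a uniformly random set of nodes, so it needs only the jumps of the Jump-Crawl model (Brautbar and Kearns 2010). Our lower bound allows any node to be queried at any time.

**Objective:** We compare $\mathbb E[f_q(S)]$ with $OPT_{(1-\epsilon)q}$ on a worst-case graph. This benchmark differs substantially from $OPT_q$ only when a small relative change in $q$ causes a large change in the optimum, as at a phase transition. Corollary 1 makes this precise.

**Hardness result:** About $1/\sqrt q$ nodes can span $1/q$ edges, which is enough to carry a cascade between communities. Finding one of these nodes takes about $n\sqrt q$ queries.

**Theorem 1.** *For every $\beta\in(0,1)$ there is $c>0$ with the following property. If $K\le cqn$, then for every algorithm whose query cost is always at most $cn\sqrt q$, there is a graph with $OPT_{q/2}\ge cn$ on which $\mathbb E[f_q(S)]\le\beta\,OPT_{q/2}$.*

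*Proof.* Let $b=\lceil128/\beta\rceil$, $c=1/(32b^3)$, $s=\lfloor n/(Kb^2)\rfloor$ and $a=\lceil3/\sqrt q\rceil$. Then $s\ge20/q$, $a\le4/\sqrt q\le s$ and $Ks\ge n/(2b^2)$.

Form $K$ *districts*, each consisting of $b$ rows of $b$ disjoint cliques of size $s$. Leftover nodes are isolated. Independently in each district, choose a random *special* row, and choose $a$ random *brokers* in each clique of that row. Join all brokers of the district to one another.

We first bound the optimum at probability $p=q/2$. If a clique has no open component of size at least $3s/4$, then it has a closed cut with both sides of size at least $s/4$. This has probability at most $2^se^{-3ps^2/16}\le e^{-s}$. Call a special clique *good* if its internal edges form such a component, its *core*, and the core contains at least half of its brokers. By symmetry and Markov's inequality, a clique is good with probability at least $(1-e^{-s})/2\ge1/3$. The cores of two good cliques in a district are joined with probability at least $1-e^{-pa^2/4}\ge1/2$.

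Seed a random node in the first clique of each special row. In expectation it activates at least $\frac19\cdot\frac34\cdot\frac12\cdot\frac{3s}4=\frac s{32}$ nodes in each clique of that row. Hence $OPT_{q/2}\ge Kbs/32\ge cn$.

Now consider an algorithm with query cost $Q\le cn\sqrt q$. Call a district *exposed* if the algorithm queries one of its brokers or makes more than $s/(2a)$ queries in it. Fix the algorithm's coins and the other districts. Until a broker is found, the queries in this district follow a fixed sequence, and each node is a broker with probability $a/(bs)$. So the expected number of exposed districts is at most $K/(2b)+2aQ/s$.

Given the algorithm's coins and all answers, the districts remain independent. In an unexposed district, the likelihood of the answers lies in $[1/2,1]$ whichever row is special. Each row is therefore special with conditional probability at most $2/b$. In expectation, at most $2K/b$ seeds lie in special rows of unexposed districts. Even if every edge is open, the expected number of active nodes is at most

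$$Ks+bs\left(\frac K{2b}+\frac{2aQ}s+\frac{2K}b\right)=3.5Ks+2abQ\le4Ks.$$

Some graph in the family thus has ratio at most $128/b\le\beta$. □

## 3 Related work

The algorithm of Wilder et al. (2018) uses only polylogarithmically many queries on suitable block models. It infers the size of a community from its degrees, which is not possible in general graphs.

The closest work on general graphs is by Eckles et al. (2022). They obtain $(1-1/e)OPT_q-\epsilon n$ from $\tilde O_\epsilon(qn^2+\sqrt q\,n^{3/2})$ *edge* queries. This bound does not keep the number of nodes interviewed below $n$, and the guarantee is empty when $OPT_q\le\epsilon n$. They also study observations of trial cascades, which our model does not allow. Theorem 1 builds on their construction with hidden links between cliques, and on the familiar device of hiding many edges on few nodes (Feige 2006). Alimohammadi, Borgs and Saberi (2022) predict outbreaks from local queries under expansion and local convergence assumptions.

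Another line of work reduces computation or simulation when the network is available. Reverse sampling (Borgs et al. 2014) now runs in nearly linear time for every budget (Seddighin 2026; Zhang 2026), but may inspect every node. Sadeh, Cohen and Kaplan (2020) and Spaeh et al. (2026) bound the number of simulations in terms of the budget, the variance or the number of diffusion steps. Like Spaeh et al., we optimize in a few rounds with fresh estimates. We need a number of simulations that is polylogarithmic regardless of those parameters.

Several of our ingredients are classical. Representing an epidemic by exponential node thresholds is due to Sellke (1983); see House, Ross and Sirl (2013) for networks. Our new observation is that these thresholds determine whom to query. Lemma 3 is a sprinkling argument (Ajtai, Komlós, and Szemerédi 1982). Lemma 4 is in the spirit of sharpness theorems for percolation (Aizenman and Barsky 1987) and of the concentration bounds of Sadeh et al. and Spaeh et al. The optimizer combines a Poisson relaxation (Dughmi, Roughgarden, and Yan 2011), decreasing cutoffs (Badanidiyuru and Vondrák 2014) and parallel multiplicative updates (Luby and Nisan 1993).

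## 4 The THRIFT algorithm

THRIFT (*THResholds for Inferring inFluence from a Thin survey*) conducts one random survey. It uses the answers to simulate cascades, uses the simulations to build a weight vector $x$ on the nodes, and samples its seeds in proportion to $x$. We assume $q\le1/2$. For larger $q$, our query bound permits surveying everyone and running the greedy algorithm.

We work with several probabilities close to $q$. For parameters $\delta\in(0,1]$ and $J\ge1$, define

$$\lambda=-\ln(1-q)\le2q,\qquad\lambda_j=\lambda(1+\delta)^{j-J},\qquad q_j=1-e^{-\lambda_j}\qquad(0\le j\le J).$$

Thus $q_J=q$, and $q_0\ge(1-J\delta)q$ by concavity. Give each edge an independent $\mathrm{Exp}(1)$ *clock*, and call the edge open at *level* $j$ if its clock is at most $\lambda_j$. Let $C_j(S)$ be the set activated by $S$ at level $j$. We call $C_j(v)$ the *cluster* of $v$.

### Simulating cascades

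A *world* is a vector $\theta$ of independent $\mathrm{Exp}(1)$ node thresholds. Starting from $I=S$, repeatedly add any node $v$ with $\lambda_j|\Gamma(v)\cap I|\ge\theta_v$, and call the final set $A_j(S)$. By Lemma 1 below, this is another description of the cascade.

Call $v$ *sensitive* in a world if $\theta_v\le\kappa$. In expectation, at most a $\kappa$ fraction of the nodes are sensitive, and we query all of them. Any other node needs more than $\kappa/\lambda$ active neighbors to become active. A count this large can be estimated from a random sample $M$ of rate $r$, provided that $r\kappa/\lambda$ is at least logarithmic. The total cost $\kappa+r$ is smallest when both terms are about $\sqrt q$.

**Algorithm 1** SURVEY$(N,r,\kappa)$

1. Put each node in $M$ independently with probability $r$.
2. Draw $N$ independent worlds.
3. Query every node that lies in $M$ or is sensitive in some world.

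In a given world, define

$$\hat d_v(I)=\begin{cases}|\Gamma(v)\cap I|&\text{if }\theta_v\le\kappa,\\ |\Gamma(v)\cap I\cap M|/r&\text{otherwise.}\end{cases}$$

Both quantities can be computed from the survey. The first uses the list reported by $v$, and the second uses the lists reported by $M$. We use the second formula even if $v$ happened to be queried for another reason.

**Algorithm 2** SIMULATE$(\theta,j,S)$

1. Set $I=S$.
2. While some $v\notin I$ has $(1+\delta/2)\lambda_j\hat d_v(I)\ge\theta_v$, add $v$ to $I$.
3. Return $\hat A_j(S)=I$.

### Building the weights

For $x\in\mathbb R_{\ge0}^V$, write $x(W)=\sum_{v\in W}x_v$. The surrogate objective and its derivatives are

$$F_j(x)=\sum_{t\in V}\mathbb E\big[1-e^{-x(C_j(t))}\big],\qquad\partial_vF_j(x)=\mathbb E\big[|C_j(v)|\,e^{-x(C_j(v))}\big].$$

The second formula holds because clusters partition $V$. The function $F_j(x)$ is nondecreasing in $j$ and in $x$, and each derivative is nonincreasing in $x$.

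Every world costs queries, so we can afford only polylogarithmically many. This creates three difficulties. We cannot take $K$ greedy steps with fresh worlds, so we raise many weights at once. We cannot observe rare, very large cascades, so we cap the cluster sizes. Finally, simulation is accurate only to within one level, so we move to higher levels as the algorithm proceeds.

For $\epsilon\in(0,1/2]$, the parameters are

$$m=\lceil9/\epsilon\rceil,\quad\eta=\frac1{m+1},\quad\delta=\eta^2,\quad J=3m+3,\quad\zeta=\frac{\eta^2}{4n},\quad\ell=\ln\frac1\zeta,$$

$$k=\frac{3\ell}\delta,\quad B=\frac{6k^2}{\delta^3\eta},\quad\alpha=\frac\eta\ell,\quad P=\Big\lceil\frac{9\ell^3}{\eta^3}\Big\rceil,\quad T=\Big\lceil\frac{16B}{\eta^2}\ln\frac{4nP}\eta\Big\rceil,$$

$$N=PT,\qquad r=\min\Big\{1,\ \frac6\delta\sqrt{\lambda N\ln(2n^2JN/\eta)}\Big\},\qquad\kappa=\frac rN.$$

**Algorithm 3** THRIFT$(K,q,\epsilon)$

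1. Run SURVEY$(N,r,\kappa)$ and set $x_v=\eta K/n$ for all $v$.
2. For each *phase* $i=1,\dots,m$, go through the *cutoffs* $\tau=n,\ n/(1+\eta),\ n/(1+\eta)^2,\dots$ as long as $\tau\ge\eta$. For each cutoff, set $L=V$ and repeat the following *round* until $L$ is empty.
   - (a) Take $T$ unused worlds. For $v\in L$, let $\hat g(v)$ be the average over these worlds of $\min\{|\hat A_{3i-1}(v)|,2B\tau\}\,e^{-x(\hat A_{3i}(v))}$.
   - (b) Remove from $L$ every $v$ with $\hat g(v)<\tau$.
   - (c) Multiply $x_v$ by $1+\alpha$ for all $v\in L$. If the total weight added in this phase would reach $\eta K$, instead use the factor that makes it exactly $\eta K$, and end the phase.
3. Return the set of $K$ nodes drawn independently with probabilities proportional to $x$.

**Proposition 1.** *THRIFT runs at most $P$ rounds, takes time polynomial in $n$ and $1/\epsilon$, and queries each node independently with the same probability, which is at most $2r$. Given the final weights, its output satisfies $\mathbb E[f_q(S)]\ge F_J(x)$.*

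*Proof.* The total weight never exceeds $(m+1)\eta K=K$, so every weight stays in $[\eta K/n,K]$. At a fixed cutoff the sets $L$ are nested, so there are at most $1+\ln(n/\eta)/\ln(1+\alpha)\le3\ell/\alpha$ rounds. There are at most $3\ell/\eta$ cutoffs per phase and fewer than $1/\eta$ phases. This bounds the rounds and the running time. A node is queried with probability at most $r+N\kappa=2r$. Finally, the seeds miss a given set $W$ with probability at most $(1-x(W)/K)^K\le e^{-x(W)}$. □

## 5 Theoretical analysis

We first analyze a single cascade, which explains the square root. We then treat the choice of seeds.

We use two standard facts. The first is the Chernoff bound. If $Y$ is a sum of independent variables in $[0,b]$ and $0<h\le1$, then $\Pr[Y\le(1-h)\mathbb EY]\le e^{-h^2\mathbb EY/(2b)}$, and $\Pr[Y\ge(1+h)\mu]\le e^{-h^2\mu/(3b)}$ for every $\mu\ge\mathbb EY$. The second is the inequality of Harris (1960): two nonincreasing functions of independent Bernoulli variables have nonnegative covariance.

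### A single cascade

The next two lemmas hold for all $\delta\in(0,1]$, $J\ge1$, $\kappa>0$ and $r\in(0,1]$. The first is Sellke's construction, applied at all levels together.

**Lemma 1.** *For fixed $S$, the sequences $(A_0(S),\dots,A_J(S))$ and $(C_0(S),\dots,C_J(S))$ have the same distribution.*

*Proof.* Start with $I=S$. Maintain an exposure $s_{uv}$, initially zero, for each edge from $u\in I$ to $v\notin I$. Process the levels in increasing order. At level $j$, while some such edge has $s_{uv}<\lambda_j$, take the first one, raise its exposure to $\lambda_j$, and test whether $v$ joins $I$.

In the edge model, $v$ joins if the clock of $uv$ is at most $\lambda_j$. In the threshold model, $v$ joins if $\theta_v\le\sum_ws_{wv}$. By memorylessness, in both models the conditional probability of joining is $1-e^{-z}$, where $z$ is the increase in exposure. The two processes therefore have the same law. At the end of level $j$, the set $I$ equals $C_j(S)$ in the first model and $A_j(S)$ in the second. □

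**Lemma 2.** *Fix $S$, a level $j<J$ and a world $\theta$. With probability at least $1-n\exp(-\delta^2\kappa r/(36\lambda))$ over $M$,*

$$A_j(S)\subseteq\hat A_j(S)\subseteq A_{j+1}(S).$$

*If $r=1$, this always holds.*

*Proof.* Let $\nu=(1+\delta/2)\lambda_j\le\lambda$. Fix an order in which the threshold process builds $A_j(S)$, and let $I_v$ be the active set just before $v$ is added. Consider the conditions

- (a) $\nu\hat d_v(I_v)\ge\theta_v$ for each $v\in A_j(S)\setminus S$;
- (b) $\nu\hat d_v(A_{j+1}(S))<\theta_v$ for each $v\notin A_{j+1}(S)$.

Each $\hat d_v$ is monotone. So (a) gives the first inclusion by induction along the order, and (b) shows that the simulation never leaves $A_{j+1}(S)$. There are at most $n$ conditions, and the sets appearing in them do not depend on $M$.

A condition holds automatically when $\hat d_v$ is the exact count. Otherwise $\theta_v>\kappa$, and its left side is a sum of independent variables in $[0,\lambda/r]$. In (a), the mean is at least $(1+\delta/2)\theta_v\ge\theta_v/(1-\delta/3)$. In (b), the mean is at most $\theta_v(1+\delta/2)/(1+\delta)\le\theta_v/(1+\delta/3)$. The Chernoff bound with $h=\delta/3$ shows that each condition fails with probability at most $\exp(-\delta^2\kappa r/(36\lambda))$. □

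Errors do not accumulate along the cascade, however long it runs. This gives our simulation theorem.

**Theorem 2 (Single cascade).** *Let $q,\epsilon\le1/2$. After querying each node independently with probability at most $24\epsilon^{-1}\sqrt{q\ln n}$, one can compute a set $\hat A(S)$ for any seed set $S$. For every graph and every fixed $S$, this set can be coupled with the final sets $A^-$ and $A^+$ of cascades from $S$, with probabilities $q_0\ge(1-\epsilon)q$ and $q$ respectively, so that*

$$\Pr[A^-\subseteq\hat A(S)\subseteq A^+]\ge1-1/n.$$

*Proof.* Apply Lemmas 1 and 2 with one world, $J=1$, $\delta=\epsilon$ and $\kappa=r=\min\{1,12\epsilon^{-1}\sqrt{q\ln n}\}$. □

For fixed $\epsilon$, large $n$ and $1/n\le q\le1/\ln n$, this cost is optimal, including the logarithm. To see this, let $S$ be half of the nodes, and suppose a procedure has the same guarantee with query cost $Q\le n/16$. On the empty graph, with probability at least $1/3$, it makes at most $2Q$ queries and returns $S$. Now plant a random complete bipartite graph between $S$ and $V\setminus S$, with $a=\lceil\sqrt{2\ln n/q}\rceil$ nodes on each side. Those queries miss it with probability at least $(1-8Q/n)^{2a}\ge e^{-32aQ/n}$. On the planted graph, however, the procedure may return $S$ with probability at most $2/n$. Hence $Q=\Omega(n\sqrt{q\ln n})$.

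### Capping large cascades

Capping cluster sizes could hide most of a node's influence. We will show that it cannot do so for all nodes at once: if every capped gain is small, little influence remains to be gained.

We need two comparisons between adjacent levels. Both hold in every graph. In both, $\phi$ is a monotone submodular set function with $\phi(\emptyset)=0$. A prime denotes an independent copy of the clocks.

**Lemma 3.** *For every node $y$ and level $j<J$,*

$$\mathbb E\,\phi\big(C'_j(C_j(y))\big)\le\delta^{-1}\,\mathbb E\,\phi(C_{j+1}(y)).$$

*Proof.* Condition on $C_j(y)=W$. The clocks in $G-W$ remain unconditioned, so we may fix the same clocks there for both sides. For a set $E'$ of edges leaving $W$, let $h(E')$ be the value of $\phi$ on $W$ together with the level-$j$ clusters in $G-W$ of the outer endpoints of $E'$. The function $h$ is nonnegative, monotone and submodular.

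On the left side, each edge leaving $W$ is open independently with probability $q_j$. On the right side, each is open at level $j+1$ independently with probability $1-e^{-\delta\lambda_j}\ge\delta q_j$. Keeping each element of $E'$ independently with probability $\delta$ leaves expected value at least $\delta h(E')$, by summing marginal values in a fixed order. The claim follows. □

Given a set $H\subseteq V$, call a path *admissible* if none of its nodes, except possibly the last, lies in $H$. Let $R_j(y)$ be the set reached from $y$ by admissible paths open at level $j$. This is a cascade in which the nodes of $H$ do not transmit. In particular, $R_j(y)=\{y\}$ for $y\in H$.

**Lemma 4.** *Let $j<J$ and $\mu>0$. If $\mathbb E\,\phi(R_{j+1}(y))\le\mu$ for all $y$, then $\Pr[\phi(R_j(t))\ge k\mu]\le\zeta$ for all $t$.*

*Proof.* Explore $R_j(t)$ starting from $I=\{t\}$. At each step, test an untested edge from $I\setminus H$ to a node $y\notin I$, and add $y$ if the edge is open at level $j$.

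After $s$ steps, let $Y_s$ be the expected value of $\phi$ on the set reached from $I$ by admissible open paths of untested edges, if those edges are open with the *larger* probability $q_{j+1}$. Then $Y_0\le\mu$, and the final value is $\phi(R_j(t))$.

Let $\Delta$ be the difference between the values of $Y_{s+1}$ when the next edge is open and when it is closed. Opening it adds only nodes reached from $y$ through untested edges. Subadditivity gives $0\le\Delta\le\mu$. Moreover,

$$Y_{s+1}-Y_s=(\xi-q_{j+1})\Delta,\qquad\xi\sim\mathrm{Bernoulli}(q_j).$$

Since $q\le1/2$, we have $q_{j+1}-q_j\ge\delta\lambda_je^{-\lambda}\ge\delta q_j/2$. For $z=\delta\Delta/(2\mu)\le\delta/2$, we have $e^z-1\le(1+\delta/2)z$. Therefore

$$\mathbb E\,e^{z(\xi-q_{j+1})}\le\exp\big(q_j(e^z-1)-q_{j+1}z\big)\le1.$$

So $\exp(\delta Y_s/(2\mu))$ is a supermartingale. Markov's inequality bounds the probability in the lemma by $e^{-\delta(k-1)/2}\le\zeta$. □

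Define the *capped gain*

$$g_j(v;x,\Lambda)=\mathbb E\big[\min\{|C_{j-1}(v)|,\Lambda\}\,e^{-x(C_{j+1}(v))}\big].$$

**Lemma 5.** *Let $3\le j\le J-3$, $\tau\ge\eta$ and $\Lambda\ge B\tau$. If $g_j(v;x,\Lambda)\le\tau$ for every $v$, then*

$$OPT_{q_0}\le(1+\eta)F_{j+3}(x)+K\tau+\eta.$$

*Proof.* Let $X$ contain each node $v$ independently with probability $1-e^{-x_v}$, and let $Z=C_{j+1}(X)$. Then $\mathbb E|Z|=F_{j+1}(x)$. Given $Z$, all edges leaving $Z$ are closed at level $j+1$, and the clocks in $G-Z$ are unconditioned. To study the clusters outside $Z$ at lower levels, we may therefore take $Z$ independent of the clocks and delete it from the graph. We do so from now on.

Write $C_i^Z(W)$ for the set activated by $W\setminus Z$ in $G-Z$ at level $i$. The hypothesis becomes

$$\mathbb E\min\{|C^Z_{j-1}(v)|,\Lambda\}\le\tau\quad\text{for all }v.\tag{1}$$

Take an optimal seed set at level $j-3$. Each node it activates lies in $Z$, in a cluster outside $Z$ of size less than $\Lambda$, or in a cluster outside $Z$ of size at least $\Lambda$. By (1), the second kind contributes at most $\tau$ per seed in expectation. Hence

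$$OPT_{q_0}\le F_{j+1}(x)+K\tau+\sum_t\Pr\big[|C^Z_{j-3}(t)|\ge\Lambda\big].\tag{2}$$

It remains to bound the last sum by $\eta F_{j+3}(x)+\eta$.

*Step 1: nodes whose clusters often meet $Z$.* Define the monotone submodular functions

$$\psi(W)=1-e^{-x(W)},\qquad\rho(W)=\Pr[W\cap Z\ne\emptyset]=\mathbb E\,\psi(C_{j+1}(W)).$$

Let $H=\{u:\mathbb E\,\rho(C_{j-1}(u))\ge1/(2k)\}$. This set is deterministic, and we use it to define the sets $R_i(y)$.

For every $y$ we have $\mathbb E\,\rho(R_{j-1}(y)\setminus H)\le1/(2k)$. This follows from the definition of $H$ when $y\notin H$, and the set is empty when $y\in H$. Lemma 4, applied to $W\mapsto\rho(W\setminus H)$, gives

$$\Pr\big[\rho(R_{j-2}(y)\setminus H)\ge1/2\big]\le\zeta\quad\text{for all }y.\tag{3}$$

For $u\in H$, Lemma 3 gives $\mathbb E\,\psi(C_{j+2}(u))\ge\delta\,\mathbb E\,\rho(C_{j+1}(u))\ge\delta/(2k)$. Applying Lemma 3 again,

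$$\frac\delta{2k}\Pr[C_{j+2}(t)\cap H\ne\emptyset]\le\mathbb E\,\psi\big(C'_{j+2}(C_{j+2}(t))\big)\le\frac1\delta\,\mathbb E\,\psi(C_{j+3}(t)).$$

Summing over $t$,

$$\sum_t\Pr[C_{j+2}(t)\cap H\ne\emptyset]\le\frac{2k}{\delta^2}F_{j+3}(x).\tag{4}$$

*Step 2: a cascade stopped at $H$ has little capped influence outside $Z$.* For fixed $Z$, let $\phi_Z(W)$ be the expectation of $\min\{|C^Z_{j-2}(W)|,\Lambda\}$ over fresh clocks. Let $\phi(W)=\mathbb E_Z\,\phi_Z(W)$. This function is monotone and submodular, with $\phi(\emptyset)=0$. We claim that

$$\mathbb E\,\phi(R_{j-2}(y))\le3\tau/\delta\quad\text{for all }y.\tag{5}$$

For $y\in H$, this follows from (1). Let $y\notin H$ and $R=R_{j-2}(y)$, which is independent of $Z$. The set $Z$ is an increasing function of independent Bernoulli variables. For fixed $R$, both $\phi_Z(R)$ and the indicator that $Z$ avoids $R\setminus H$ are nonincreasing in $Z$. By Harris's inequality,

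$$\big(1-\rho(R\setminus H)\big)\,\phi(R)\le\mathbb E_Z\big[\mathbf 1\{Z\cap(R\setminus H)=\emptyset\}\,\phi_Z(R)\big].$$

If $Z$ avoids $R\setminus H$, then the admissible open paths from $y$ to $R\setminus Z$ avoid $Z$, so $R\setminus Z\subseteq C^Z_{j-2}(y)$. Taking expectations, and using Lemma 3 in $G-Z$ followed by (1), we get

$$\mathbb E\big[(1-\rho(R\setminus H))\,\phi(R)\big]\le\mathbb E\,\phi_Z\big(C^Z_{j-2}(y)\big)\le\tau/\delta.$$

By (3) and $\phi\le n$, it follows that $\mathbb E\,\phi(R)\le2\tau/\delta+\zeta n\le3\tau/\delta$. This proves (5).

*Step 3: large clusters outside $Z$.* Fix $t$, and explore $R=R_{j-3}(t)$ as in Lemma 4. By (3), (5) and Lemma 4, with probability at least $1-2\zeta$ we have both

$$\rho(R\setminus H)<\frac12\qquad\text{and}\qquad\phi(R)<\frac{3k\tau}\delta\le\frac{\eta\delta^2}{2k}\Lambda.$$

Condition on an exploration with these two properties.

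Suppose $R\cap H=\emptyset$. Then $R=C_{j-3}(t)$, and

$$\Lambda/2>\phi(R)\ge(1-\rho(R))\min\{|R|,\Lambda\}\ge\tfrac12\min\{|R|,\Lambda\}.$$

Thus $|C^Z_{j-3}(t)|\le|R|<\Lambda$.

Suppose instead that $R$ meets $H$. Every tested open edge has both endpoints in $R$. So an open path from $t$ in $G-Z$ uses only untested edges after its last visit to $R$. These edges and $Z$ are unconditioned. The conditional expectation of $\min\{|C^Z_{j-3}(t)|,\Lambda\}$ is therefore at most $\phi(R)$. By Markov's inequality, this cluster has size at least $\Lambda$ with conditional probability at most $\eta\delta^2/(2k)$.

Combining the two cases,

$$\Pr\big[|C^Z_{j-3}(t)|\ge\Lambda\big]\le2\zeta+\frac{\eta\delta^2}{2k}\Pr[C_{j+2}(t)\cap H\ne\emptyset].$$

Sum over $t$, use (4) and $2\zeta n\le\eta$, and substitute into (2). □

### General case: choosing the seeds

**Theorem 3.** *For every graph, every $K$ and $q$, and every $\epsilon\in(0,1/2]$, THRIFT has query cost $O\big(n\sqrt q\,\epsilon^{-10}\log^{7/2}(n/\epsilon)\big)$, runs in polynomial time, and returns at most $K$ seeds with*

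$$\mathbb E[f_q(S)]\ge(1-1/e-\epsilon)\,OPT_{(1-\epsilon)q}.$$

*Proof.* The parameters satisfy $B=O(\ell^2/\eta^{11})$, $T=O(\ell^3/\eta^{13})$ and $N=O(\ell^6/\eta^{16})$. Hence $r=O(\sqrt q\,\ell^{7/2}/\eta^{10})$, and Proposition 1 gives the query cost and running time.

*The estimates are reliable.* We claim that, with probability at least $1-\eta$, the following hold for every estimate made in every phase $i$:

$$\hat g(v)\ge\tau\ \Longrightarrow\ \partial_vF_{3i}(x)\ge(1-\eta)\tau,\tag{6}$$

$$\hat g(v)<\tau\ \Longrightarrow\ g_{3i}(v;x,2B\tau)\le(1+\eta)\tau.\tag{7}$$

By the choice of $r$ and $\kappa$, the inclusions of Lemma 2 hold for all $N$ worlds, $J$ levels and $n$ single seeds, except with probability $\eta/2$. When they hold, each term in the average $\hat g(v)$ lies between

$$Y^-=\min\{|A_{3i-1}(v)|,2B\tau\}\,e^{-x(A_{3i+1}(v))}\quad\text{and}\quad Y^+=\min\{|A_{3i}(v)|,2B\tau\}\,e^{-x(A_{3i}(v))}.$$

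We bound the averages of $Y^-$ and $Y^+$ without conditioning on those inclusions. The values of $i$, $\tau$ and $x$ at the start of a round depend only on $M$ and the earlier worlds. Given these, the $T$ copies of $(Y^-,Y^+)$ are independent, with entries in $[0,2B\tau]$. By Lemma 1, $\mathbb EY^-=g_{3i}(v;x,2B\tau)$ and $\mathbb EY^+\le\partial_vF_{3i}(x)$.

If $\mathbb EY^->(1+\eta)\tau$, the average of $Y^-$ falls below $\tau$ with probability at most $e^{-\eta^2T/(16B)}$. If $\mathbb EY^+<(1-\eta)\tau$, the same bound applies to the average of $Y^+$ reaching $\tau$. A union bound over at most $2nP$ such events costs another $\eta/2$, which proves the claim. Assume (6) and (7) from now on.

*Added weight is productive.* For all $z\ge0$ we have $e^{-(1+\alpha)z}\ge(1-\eta)e^{-z}-\zeta$, as one checks separately for $z\le\ell$ and $z>\ell$. If $x_v$ is raised in a round, then (6) gives

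$$\partial_vF_{3i}((1+\alpha)x)\ge(1-\eta)^2\tau-\zeta n\ge(1-3\eta)\tau.$$

The derivatives are nonincreasing. So each unit of weight added at cutoff $\tau$ increases $F_{3i}$ by at least $(1-3\eta)\tau$.

*The cutoff stays large while influence remains.* Let $x^{(i)}$ be the weights after phase $i$, with $x^{(0)}$ the initial weights. Put

$$\Phi_i=F_{3i+3}(x^{(i)}),\qquad U=\frac{1-\eta}{1+\eta}\,OPT_{q_0}.$$

The sequence $\Phi_i$ is nondecreasing. Suppose $L$ becomes empty at cutoff $\tau$ in phase $i$. Capped gains are nonincreasing in $x$, so (7) gives $g_{3i}(v;x^{(i)},2B\tau)\le(1+\eta)\tau$ for all $v$. Lemma 5, with $(1+\eta)\tau$ in place of $\tau$, and the bound $OPT_{q_0}\ge1$ then give

$$U\le\Phi_i+K\tau.\tag{8}$$

*Summing over phases.* If some phase runs out of cutoffs, then (8) holds with $\tau\le2\eta$. Since $K\le OPT_{q_0}$, we get $\Phi_m\ge(1-4\eta)OPT_{q_0}$. The same bound holds if $\Phi_m\ge U$.

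Otherwise, every phase adds weight $\eta K$ and every $\Phi_i$ is below $U$. Each cutoff $\tau$ used in phase $i$ either equals $n$ or follows a cutoff $(1+\eta)\tau$ at which $L$ became empty. In both cases $(1+\eta)K\tau\ge U-\Phi_i$. Hence

$$\Phi_i-\Phi_{i-1}\ge F_{3i}(x^{(i)})-F_{3i}(x^{(i-1)})\ge\eta(1-4\eta)(U-\Phi_i).$$

Iterating, and using $m\eta=1-\eta$ and $\ln(1+z)\ge z(1-z)$,

$$U-\Phi_m\le U\big(1+\eta(1-4\eta)\big)^{-m}\le Ue^{-(1-6\eta)}\le(1/e+6\eta)\,U.$$

In every case, $F_J(x^{(m)})=\Phi_m\ge(1-1/e-8\eta)OPT_{q_0}$. Proposition 1, together with the failure probability $\eta$, gives $\mathbb E[f_q(S)]\ge(1-1/e-9\eta)OPT_{q_0}$. Finally, $9\eta\le\epsilon$ and $q_0\ge(1-3\eta)q\ge(1-\epsilon)q$. □

### Comparing with the optimum at $q$

The cost in Theorem 3 is polynomial in $1/\epsilon$, so the change in $q$ can be made very small. Let $OPT_q^{(D)}$ be the largest expected number of nodes that $K$ seeds activate within $D$ steps. The *logarithmic measure* of a set $\mathcal Q\subseteq(0,1]$ is $\int_{\mathcal Q}dq/q$. For scale, each interval $[p,2p]$ has measure $\ln2$.

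**Corollary 1.** *Let $\epsilon,\sigma\in(0,1/2]$ and $D\ge1$.*

*(a) With query cost $n\sqrt q\cdot\mathrm{poly}(D,\log n,1/\epsilon)$, THRIFT achieves $\mathbb E[f_q(S)]\ge(1-1/e-2\epsilon)\,OPT_q^{(D)}$ for every graph, $K$ and $q$.*

*(b) With query cost $n\sqrt q\cdot\mathrm{poly}(\log n,1/\epsilon,1/\sigma)$, THRIFT achieves $\mathbb E[f_q(S)]\ge(1-1/e-2\epsilon)\,OPT_q$ for every graph and $K$, and all $q\in(0,1]$ outside a set of logarithmic measure at most $\sigma$. The exceptional set may depend on the graph and on $K$.*

*Proof.* (a) Run THRIFT with accuracy $\epsilon/D$. If each open edge is deleted with probability $\epsilon/D$, a given open path of length at most $D$ survives with probability at least $1-\epsilon$. Hence $OPT_{(1-\epsilon/D)q}\ge(1-\epsilon)OPT_q^{(D)}$.

(b) Run THRIFT with accuracy $\epsilon'=\epsilon\sigma/(2\ln n)$, and let $w=-\ln(1-\epsilon')\le2\epsilon'$. The function $h(u)=\ln OPT_{e^u}$ is nondecreasing on $(-\infty,0]$ with values in $[0,\ln n]$. Therefore

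$$\int_{-\infty}^0\big(h(u)-h(u-w)\big)\,du\le w\ln n\le\epsilon\sigma.$$

The integrand exceeds $\epsilon$ on a set of measure at most $\sigma$. For all other $q=e^u$, we have $OPT_{(1-\epsilon')q}\ge e^{-\epsilon}OPT_q$. □

Part (a) competes with $OPT_q$ whenever nearly all of an optimal cascade takes place within polylogarithmically many steps.

For fixed $\epsilon$ and $K\le cqn$, Theorems 1 and 3 show that the query complexity of exploratory influence maximization against $OPT_{(1-\epsilon)q}$ is $\tilde\Theta(n\sqrt q)$. The result is asymptotic. We have not optimized the factors in Theorem 3, whose cost is $o(n)$ when $q=o(\log^{-7}n)$. It remains open whether $\tilde O(n\sqrt q)$ queries suffice to compete with $OPT_q$ at the exceptional values of $q$ in Corollary 1(b).
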